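# No Bottleneck Is Just Right: The Price of Disentangling Markov Speakers of Unequal Varentropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoder-based voice conversion relies on a content code that reconstructs the speech and is independent of the speaker. AutoVC argues that a bottleneck of the right width provides both, but its formal bound on the speaker leakage over $T$ frames is only $o(T)$. We determine how far this can be improved when the speakers are finite-alphabet mixing Markov chains with a common entropy rate, whose nonzero transition probabilities are bounded below. We find the exact asymptotic trade-off among bottleneck width, reconstruction loss, encoder randomness and unnormalized leakage. If the speakers' varentropies differ, every deterministic autoencoder with vanishing loss leaks the speaker, at any width. Driving the leakage to zero costs it a total squared error of $(c+o(1))\sqrt T/\log T$, and we compute $c$. For deterministic streaming autoencoders with latency $w$ and finitely many such speakers, the cost per frame has order $1/(w\log w)$. We determine its constant within a factor of two, and exactly for symmetric populations.

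## 1. Introduction

A system that changes a voice should keep what was said and forget who said it. AutoVC (Qian et al., 2019) offers a simple way to do so. The decoder is told the speaker, and the encoder's output is narrowed until there is no room left for speaker information. At the right width, the argument goes, reconstruction is perfect and the code $C$ is independent of the speaker $U$.

The theory behind this picture leaves three gaps. First, its disentanglement statement is $I(C;U)/T\to0$. With finitely many speakers every code satisfies this, including one that spells out the speaker's name. Second, it treats a single width, whereas the accompanying experiments show a trade-off between reconstruction error and speaker classification accuracy. Third, its encoder sees the whole utterance, which a real-time system cannot do. These gaps lead to one question. How much reconstruction error does it take to make $I(C;U)$ itself small?

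We answer this question for finite-alphabet mixing Markov speakers of equal entropy rate. Such speakers produce the same amount of information on average, but the amount fluctuates from one utterance to the next. The size of the fluctuation, called the varentropy, depends on the speaker, and a deterministic code that reconstructs well inherits it. For two speakers that meet all the assumptions of AutoVC, we show that any such code identifies the speaker with probability tending to one.

Our main results give the cost of removing this signature. Theorem 1 characterizes the achievable combinations of width, loss, randomness and leakage by a transport problem on the real line. The critical loss has order $\sqrt T/\log T$. Theorem 2 treats deterministic streaming autoencoders for finite populations. Their total loss must grow linearly in $T$, at a rate of order $1/(w\log w)$ for latency $w$. The lower bounds apply to every architecture and training method, and each comes with a construction.

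## 2. Related Works

Speaker information is commonly removed by adversarial training (Chou et al., 2018) or by bottlenecks (Qian et al., 2019; 2020). Kim et al. (2026) measure the effect of latency on anonymization. Shaham et al. (2021) and Simai et al. (2026) derive consequences of exact reconstruction together with independence, and Wang et al. (2025) prove approximate disentanglement in continuous latent variable models. For discrete data, Basu Roy Chowdhury et al. (2025) erase a group label losslessly when the group distributions are permutations of one another. Otherwise they use randomized maps chosen by numerical optimization.

Varentropy is a known obstruction to lossless conversion. The closest work is by Ito, Kumagai and Hayashi (2015), in the language of entangled states. For two memoryless sources of equal entropy, they show that asymptotically reversible conversion requires equal varentropy. They also compute the best fidelity under relabeling in the non-lattice case, and find the exponent $1/2$ for the number of copies that must be sacrificed. The qualitative obstruction for two memoryless speakers is therefore theirs. Harvey and Peres (2011) establish a related obstruction for finitary codes, including codes between Markov chains. To our knowledge, the trade-off with reconstruction loss and the streaming law are new.

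We borrow several techniques: information spectra (Han, 2003; Hayashi, 2008), Hamming codes as quantizers, arithmetic coding with bounded delay (Shayevitz et al., 2014), the link between two-sided reflection and truncated variation (Łochowski and Miłoś, 2013), and the recycling of random bits (Impagliazzo and Zuckerman, 1989).

## 3. Limits of the Style Transfer Autoencoder

Logarithms are natural, and $x_+=\max(x,0)$. The *surprisal* of an outcome is minus the logarithm of its probability. $G$ denotes a standard normal variable independent of $U$, and $\Phi$ is its distribution function. For a finite population, $\operatorname{Acc}(C)$ is the accuracy of the best classifier of $U$ from $C$.

### 3.1 Problem Formulation

A speaker $U$ is drawn from a distribution $p_U$ on a Polish space. Given $U=u$, the speech $X=X(1{:}T)$ has law $p_u$, with frames in a finite set $\mathcal A\subset\mathbb R^d$. We assume throughout:

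1. Each $p_u$ is a stationary Markov chain of order $\tau\ge1$, depending measurably on $u$. The *state* is the last $\tau$ frames. The chain on states of positive probability is irreducible and aperiodic.
2. All speakers have the same entropy rate $h>0$.
3. All nonzero transition probabilities are at least some $\kappa>0$.

The first two conditions correspond to the Markov and equal-information assumptions of AutoVC. The third is automatic for a finite population.

Two parameters of a speaker will matter. The *varentropy* is
$$\sigma_u^2=\lim_{T\to\infty}\tfrac1T\operatorname{Var}\big[\log p_u(X)\mid U=u\big].$$
The *squared free distance* $\Delta_u$, a notion from trellis coding, is the minimum of $\|a-a'\|_2^2$ over distinct equal-length words $a,a'$ of positive $p_u$-probability that share their first $\tau$ and last $\tau$ frames. Such pairs exist because $h>0$. For a memoryless speaker, $\Delta_u$ is the least squared distance between two of that speaker's letters.

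### 3.2 The Autoencoder Framework

The encoder maps $(X,U)$ to a code $C\in\{1,\dots,M\}$, possibly using private randomness. The decoder maps $(C,U)$ to $\hat X\in\mathbb R^{dT}$. Giving $U$ to both models the ideal speaker embedding of AutoVC. The *width* is $\log M$, the *leakage* is $I(C;U)$, and the *loss* and *randomness* are
$$L=\mathbb E\|\hat X-X\|_2^2,\qquad R=H(C\mid X,U).$$
AutoVC uses a deterministic encoder of width $Th+O(T^{2/3})$ and requires this unnormalized loss to tend to zero.

Its objective also penalizes the change in the code when $\hat X$ is encoded again. That term is nonnegative, so our lower bounds cover it. In Theorem 1 it can be made zero: perturb the decoder outputs slightly so that they are distinct and lie outside $\mathcal A^T$, and let the encoder invert them.

An autoencoder has *latency* $w$ if $C=C(1{:}T)$ is a sequence of messages, $C(t)$ is a deterministic function of $X(1{:}t)$ and $U$, and $\hat X(t)$ is a function of $C(1{:}\min(t+w,T))$ and $U$. Memory and message sizes are unrestricted, and the maps may depend on $T$. Let $\mathcal L(w)$ be the infimum of $\limsup_T L/T$ over sequences of such autoencoders with $I(C;U)\to0$.

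### 3.3 What does disentanglement cost?

**Theorem 1.** *Under assumptions 1–3, let $b\in(-\infty,\infty]$ and $\ell,r,\varepsilon\in[0,\infty)$. The following are equivalent.*

*(i) There are autoencoders, one for each $T$, with*
$$\log M\le Th+(b+o(1))\sqrt T,\qquad L\le(\ell+o(1))\frac{\sqrt T}{\log T},$$
$$R\le(r+o(1))\sqrt T,\qquad I(C;U)\le\varepsilon+o(1).$$

*(ii) There is a real random variable $Y$, jointly distributed with $(U,G)$, such that*
$$Y\le b,\qquad 2\,\mathbb E\big[\Delta_U(\sigma_UG-Y)_+\big]\le\ell,\qquad \mathbb E(Y-\sigma_UG)_+\le r,\qquad I(Y;U)\le\varepsilon .$$

*Statement (ii) follows even if (i) holds only along a subsequence. If $r=0$, the encoders in (i) can be taken deterministic. For a finite population, everything remains true with $\operatorname{Acc}(\cdot)$ in place of $I(\cdot\,;U)$.*

For streaming, define $\mathcal V=\min_{\bar\sigma\in\mathbb R}\mathbb E[\Delta_U(\sigma_U-\bar\sigma)^2]$. Call a finite population *symmetric* if the values $\sigma_u$, weighted by $p_U(u)\Delta_u$, are distributed symmetrically about their weighted mean. Two equally likely speakers with equal $\Delta_u$ always qualify.

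**Theorem 2.** *Under assumptions 1–3, for a finite population and as $w\to\infty$,*
$$\frac{\mathcal V-o(1)}{4h\,w\log w}\;\le\;\mathcal L(w)\;\le\;\frac{\mathcal V+o(1)}{2h\,w\log w}.$$
*For a symmetric population, $w\log w\cdot\mathcal L(w)\to\mathcal V/(2h)$.*

The proofs are in the appendix, and the intuition is as follows. An utterance has surprisal about $Th+\sigma_UG\sqrt T$. Write the surprisal of its code as $Th+Y\sqrt T$. An observer can compute $Y$ from the pooled distribution of codes, so the code leaks at least $I(Y;U)$.

The encoder can raise $Y$ by adding randomness, and lower it by merging utterances. To discard about $\sqrt T$ nats cheaply, it should make sparse errors at locations the decoder cannot guess. Each error costs $\Delta_U$ and hides among roughly $\sqrt T$ locations, so it discards $\frac12\log T$ nats. This explains the logarithm and the factor 2 in Theorem 1.

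With latency $w$, the code's surprisal must track the speech's surprisal through a buffer of about $hw$ nats. If the code fluctuates at scale $\bar\sigma$, the buffer level is a random walk with variance $(\sigma_u-\bar\sigma)^2$ per frame. It overflows by $(\sigma_u-\bar\sigma)^2/(2hw)$ nats per frame, and each error now discards $\log w$ nats.

## 4. Architecture of the Optimal Autoencoders

The constructions use four modules, which the appendix specifies in full. They use the speakers' distributions, and we make no claim that training finds them.

**The quantizer.** Every occurrence of one of the two words defining $\Delta_u$ acts as a binary switch. Rounding $N$ switches to a Hamming codeword changes at most one of them and discards about $\log N$ nats.

**The packer.** The offline code space is divided into shelves, one for each rounded value of $Y$. An utterance is quantized, or padded with coin flips, until it fits its shelf. Each speaker fills each shelf almost evenly, so essentially only the shelf reveals the speaker.

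**The buffer.** The streaming encoder releases the digits of an arithmetic code on a schedule whose law is the same for all speakers. It quantizes when too much information is waiting, and adds coin flips when too little is.

**The recycler.** The streaming encoder discards more entropy than its coin flips consume. It can therefore extract future coin flips from discarded speech, which makes it deterministic.

## 5. Bottleneck Width Analysis

### 5.1 No width is just right

**Corollary 1.** *Suppose that $\sigma_U$ is not almost surely constant, and consider deterministic autoencoders.*

*(a) At any width, $L=o(\sqrt T/\log T)$ implies $\liminf I(C;U)\ge I(\sigma_UG;U)>0$. Some sequence with such a loss attains this bound.*

*(b) At width $Th+b\sqrt T$ with $b$ finite, the least loss is $\big(2\,\mathbb E[\Delta_U(\sigma_UG-b)_+]+o(1)\big)\sqrt T/\log T$. Every sequence attaining it has*
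$$\liminf I(C;U)\ge I\big(\min(\sigma_UG,b);U\big)>0 .$$

*Proof.* With $r=0$, Theorem 1 requires $Y\le\min(\sigma_UG,b)$. The loss coefficient is smallest exactly when equality holds almost surely. The lower tail of $\min(\sigma G,b)$ determines $\sigma$, which gives positivity. Part (a) is the case $b=\infty$. ∎

### 5.2 The price of independence

Let $\sigma_-$ and $\sigma_+$ be the essential infimum and supremum of $\sigma_U$.

**Corollary 2.** *At unrestricted width, deterministic autoencoders achieve $I(C;U)\to0$ with loss coefficient $\ell$ if and only if*
$$\ell\ge\sqrt{2/\pi}\;(\sigma_+-\sigma_-)\,\mathbb E[\Delta_U].$$
*Randomized autoencoders achieve it with $\ell=0$ if and only if $r\ge(\sigma_+-\sigma_-)/\sqrt{2\pi}$.*

*Proof.* Here $Y$ is independent of $U$. If $Y\le\sigma_UG$, then $Y$ is stochastically dominated by $\min(\sigma_-G,\sigma_+G)$. That variable is itself feasible and has mean $-(\sigma_+-\sigma_-)/\sqrt{2\pi}$. The loss coefficient is $-2\,\mathbb E[\Delta_U]\,\mathbb E[Y]$. For the second claim, use $\max(\sigma_-G,\sigma_+G)$ in the same way. ∎

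### 5.3 Loss against classification accuracy

**Corollary 3.** *Take two equally likely speakers with $\Delta_1=\Delta_2=\Delta$, and let $F_u$ be the distribution function of $\sigma_uG$. For deterministic autoencoders of unrestricted width and $a\ge0$, the least loss coefficient compatible with $\operatorname{Acc}(C)\le\frac12+a+o(1)$ is*
$$\Delta\int_{\mathbb R}\big(|F_1(y)-F_2(y)|-a\big)_+\,dy .$$

*Proof.* Let $H_u\ge F_u$ be the distribution function of $Y$ given $U=u$. The loss coefficient is
$$\Delta\int(H_1-F_1+H_2-F_2)\ \ge\ \Delta\int\big|(H_1-H_2)-(F_1-F_2)\big|.$$
The accuracy constraint bounds the total variation distance by $2a$, so the values of $H_1-H_2$ at $y$ and $-y$ differ by at most $2a$. Since $F_1-F_2$ is odd away from $0$, pairing $y$ with $-y$ gives the lower bound.

For equality take $H_1=\max(F_1,F_2-a)$ and $H_2=\max(F_2,F_1-a)$. Their difference is $F_1-F_2$ clipped to $[-a,a]$. It has one positive and one negative hump, so the total variation distance is at most $2a$. ∎

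As an example, take the pair of distributions of Meshalkin (1959), with equal priors. Speaker 1 emits independent uniform letters from $\{1,2,3,4\}$. Speaker 2 emits independent letters from $\{5,\dots,9\}$ with probabilities $(\frac12,\frac18,\frac18,\frac18,\frac18)$. Both have entropy exactly $T\log4$, and the alphabet provides a perfect speaker embedding, so the assumptions of AutoVC hold. Here $\sigma_1=0$, $\sigma_2=\log2$ and $\Delta=1$. Corollary 3 gives:

| Limiting accuracy | 50% | 60% | 75% | 90% | 100% |
|---|---|---|---|---|---|
| Least loss, in units of $\sqrt T/\log_2T$ | 0.798 | 0.447 | 0.162 | 0.025 | 0 |

In particular, for every deterministic autoencoder with $L\to0$, the speaker can be recovered from the code with probability tending to one. By Theorem 2, the streaming cost for this pair is $\mathcal L(w)\sim1/(16\,w\log_2w)$.

## 6. Conclusion

For Markov speakers of equal entropy rate and unequal varentropy, no deterministic autoencoder combines vanishing loss with vanishing leakage. We have determined the exact offline cost of disentanglement, and the streaming cost for finite populations within a factor of two. The exact streaming constant for asymmetric populations remains open. Our results concern these two properties of the code. Whether a disentangled code preserves linguistic content under conversion is a separate question.

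## Appendix A: Two Lemmas

Only finitely many transition graphs are possible, so $\Delta_u$ takes finitely many values. By assumption 3, the constants in the following standard facts are uniform in $u$ (Meyn and Tweedie, 2009, Chapters 16–17). The letter $c$ denotes positive constants.

**(M1)** For some $k_0$, any state leads to any state in exactly $k_0$ steps with probability at least $\kappa^{k_0}$. Hence the chain mixes geometrically. Since $h>0$, every word of length $n$ has probability $O(e^{-cn})$, from any initial state.

**(M2)** Let $\xi$ be the surprisal of the next $n$ frames given the current state $s$, minus $nh$. Let $s'$ be the state after these frames. The Poisson equation gives a bounded function $g$ such that $\xi+g(s')-g(s)$ is a sum of $n$ bounded martingale differences. This sum is sub-Gaussian with variance proxy $O(n)$. For each $u$ and $s$, $\xi/\sqrt n$ converges in law to $\sigma_uG$. A stationary start changes the surprisal by $O(1)$.

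The first lemma limits the information that a given loss can discard.

**Lemma 1.** *Fix $\gamma>1$. Let $X$ consist of $n$ consecutive frames of speaker $u$, let $C$ be any discrete random variable, and let $\hat X$ be a function of $C$. As $z\to\infty$, uniformly in $n,u,C,\hat X$,*
$$H(X\mid C)\le\frac{\gamma\log z}{\Delta_u}\,\mathbb E\|\hat X-X\|_2^2+n\cdot o(1/z)+O(1).$$

*Proof.* Choose $\gamma'\in(1,\gamma)$ and $\theta\in(0,1)$ with $\gamma'(1-\theta)^2>1$. Let $Z$ take values in a set $S$ of at most $K$ points whose pairwise squared distances are at least $\Delta$. Put $\beta=\gamma'\log z/\Delta$. For any point $y$, Gibbs' inequality gives
$$H(Z)\le\beta\,\mathbb E\|Z-y\|^2+\log\sum_{x\in S}e^{-\beta\|x-y\|^2}.$$
If no point of $S$ is within $\theta\sqrt\Delta$ of $y$, the sum is at most $Kz^{-\gamma'\theta^2}\le1$ for large $z$. Otherwise all points but one are at distance at least $(1-\theta)\sqrt\Delta$, and the sum is at most $1+Kz^{-\gamma'(1-\theta)^2}$. So for fixed $K$,
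$$H(Z)\le\frac{\gamma'\log z}{\Delta}\,\mathbb E\|Z-y\|^2+o(1/z).\tag{1}$$

Let $\Delta_0$ be the least squared distance between letters. Fix $m>\tau$ with $\gamma'(1+\tau\Delta_u/(m\Delta_0))\le\gamma$ for all $u$. Mark a run of $\tau$ consecutive frames in every period of $m$ frames. By averaging over the $m$ offsets, we can arrange that the marked frames carry at most a fraction $\tau/m$ of the loss.

Apply (1) to each marked frame given $C$, with $\Delta=\Delta_0$. Then apply it to each gap between complete marked runs, given $C$ and the marked frames. Distinct possible fillings of a gap have squared distance at least $\Delta_u$, so here $\Delta=\Delta_u$ is allowed. At most $2m$ frames remain, and they contribute $O(1)$. The chain rule completes the proof. ∎

The second lemma attains this rate of exchange.

**Lemma 2.** *For large $n$, each speaker has a set of "bad" words of length $n$, of probability at most $e^{-cn}$, with the following property. Let $N+1\ge4$ be a power of two, and let $q\ge0$ be an integer with $qN\le cn$. There is a map $Q_q$ on words that preserves the last $\tau$ frames and satisfies $\|Q_q(x)-x\|_2^2\le q\Delta_u$. It fixes bad words, and for all other $x$ of positive probability,*
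$$\log\frac{\Pr[Q_q(X)=Q_q(x)]}{\Pr[X=x]}=q\big(\log(N+1)+O(1)\big).$$
*The probabilities may be stationary or conditional on any preceding state.*

*Proof.* Let the words $a,a'$, of length $m$, attain $\Delta_u$. Cut $x$ into consecutive pieces of length $m$, and call a piece a *switch* if it equals $a$ or $a'$. Exchanging $a$ and $a'$ in a switch preserves the set of switches. It affects only transitions inside the piece, so it changes the probability by a factor in $[\kappa^m,\kappa^{-m}]$.

By (M1), every $(k_0+1)$-th piece is a switch with probability at least $\kappa^{k_0+m}$, given the earlier such pieces. So, for a small $c$, the words with fewer than $cn$ switches have probability at most $e^{-cn}$. Call these bad.

For any other word, read the first $qN$ switches as $q$ binary strings of length $N$. Replace each string by its nearest Hamming codeword. The radius-one balls around the codewords partition $\{0,1\}^N$, so at most $q$ switches change. Exactly $(N+1)^q$ words have the same image as $x$, and each differs from $x$ in at most $2q$ switches. ∎

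## Appendix B: Proving Theorem 1

Write $G_T=(-\log p_U(X)-Th)/\sqrt T$, where in this expression $p_U$ is the speech law of the drawn speaker. By (M2), $G_T$ has uniformly sub-Gaussian tails, and converges in law to $\sigma_uG$ given $U=u$.

### B.1 The lower bound: (i) implies (ii)

Define
$$A_T=\frac{-\log p(C\mid X,U)}{\sqrt T},\qquad B_T=\frac{-\log p(X\mid C,U)}{\sqrt T},\qquad Y_T=\frac{-\log p(C)-Th}{\sqrt T}.$$
Then $A_T,B_T\ge0$, and Bayes' rule gives
$$Y_T=G_T+A_T-B_T+\frac1{\sqrt T}\log\frac{p(C\mid U)}{p(C)}.\tag{2}$$
The last logarithm has mean $I(C;U)=O(1)$. Its negative part has mean at most $\mathbb E[p(C)/p(C\mid U)]\le1$. So the last term of (2) tends to zero in $L^1$.

We have $\mathbb EA_T\le r+o(1)$. Lemma 1, with $n=T$ and $z=\sqrt T$, gives $2\,\mathbb E[\Delta_UB_T]\le\gamma\ell+o(1)$ for every $\gamma>1$. Therefore
$$\limsup\mathbb E(Y_T-G_T)_+\le r,\qquad\limsup2\,\mathbb E[\Delta_U(G_T-Y_T)_+]\le\ell .$$
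The vectors $(U,\Delta_U,G_T,Y_T)$ are thus tight. Along a subsequence they converge in law to a vector that can be written $(U,\Delta_U,\sigma_UG,Y)$. Both cost bounds pass to the limit, since the integrands are nonnegative and continuous.

Next, $\Pr[-\log p(C)>\log M+t]\le e^{-t}$ for all $t$, so $Y\le b$. Finally, relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). Since $Y_T$ is a function of $C$,
$$I(Y;U)\le\liminf I(Y_T;U)\le\varepsilon .$$

For a finite population, $I(C;U)$ is automatically bounded. Accuracy is also lower semicontinuous, being a supremum over continuous randomized classifiers. So the same argument covers $\operatorname{Acc}$. ∎

### B.2 The construction: (ii) implies (i)

**Step 1: choosing a level.** Let $V=\Phi(G)$, and let $y_u$ be the left-continuous quantile function of $Y$ given $U=u$. Replacing $Y$ by $y_U(V)$ preserves the law of $(U,Y)$. It increases neither cost, because
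$$\mathbb E(A-B)_+=\int\Pr[B\le t<A]\,dt\ge\int\big(\Pr[B\le t]-\Pr[A\le t]\big)_+dt,$$
with equality for the quantile coupling.

Put $f(u,v)=y_u(v)-\sigma_u\Phi^{-1}(v)$. If $r=0$, then $f(u,\cdot)\le0$ everywhere for almost every $u$. For an integer $K$, let $f_K$ be $f$ clipped to $[-K,K]$, and set
$$Y^K=\min\big(\sigma_UG+f_K(U,V),\,b\big).$$
This variable satisfies both cost bounds. It equals $Y$ when $|f|\le K$, and $|Y^K-Y|\le|f|$, which is integrable.

Fix $\delta>0$ and a grid of spacing $\delta$ that contains no atom of any $Y^K$. Let $[y]$ denote $y$ rounded down to the grid. A $\delta\mathbb Z$-valued variable $Z$ satisfies $H(Z)\le\beta\,\mathbb E|Z|+\log\sum_{z\in\delta\mathbb Z}e^{-\beta|z|}$ for every $\beta>0$. Hence
$$\mathbb E|Z|\to0\quad\Longrightarrow\quad H(Z)\to0.\tag{3}$$
We can therefore fix $K$ with $H([Y^K]-[Y])\le\delta$ and $\Pr\big[[Y^K]\ne[Y]\big]\le\delta$.

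For each speaker, list the utterances by decreasing probability, and give them consecutive subintervals of $(0,1)$ of the corresponding lengths. Let $V_T$ be the midpoint of the interval of $X$. Define the *level*
$$\Lambda=\big[\min(G_T+f_K(U,V_T),\,b)\big],$$
a deterministic function of $(X,U)$.

For the analysis, realize $X$ as the utterance whose interval contains $V$. Then $V_T\to V$ by (M1), and $G_T\to\sigma_UG$ by convergence of quantiles. Monotone functions are continuous almost everywhere, so $\Lambda\to[Y^K]$ almost surely. The convergence also holds in $L^1$, by uniform integrability. With (3), we obtain
$$I(\Lambda;U)\le\varepsilon+\delta+o(1),\qquad \mathbb E(\Lambda-G_T)_+\le r+o(1),$$
$$2\,\mathbb E[\Delta_U(G_T-\Lambda)_+]\le\ell+O(\delta)+o(1).\tag{4}$$

Call $X$ *exceptional* if $|G_T|>\log T$ or if it is bad in the sense of Lemma 2. This has probability $o(1/T)$. All exceptional utterances receive one special codeword, decoded to a fixed word, at a cost of $o(1)$ in loss. The remaining utterances use $O(\log T)$ levels, each of size $O(\log T)$.

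**Step 2: fitting an utterance to its level.** Put $P_y=e^{Th+y\sqrt T}$. Choose a power of two $N+1$ between $\sqrt T/(2\log T)$ and $\sqrt T/\log T$. Lemma 2 then guarantees a gain of at least $q\lambda$ in log-probability, where $\lambda=(\frac12+o(1))\log T$.

For a non-exceptional $x$ at level $y$, set
$$q=\Big\lceil\big((G_T-y)_+\sqrt T+6\log T\big)/\lambda\Big\rceil .$$
We have $q=O(\sqrt T)$, so $qN=o(T)$ and Lemma 2 applies. Call $(q,Q_q(x))$ the *label* of $x$. The words with image $Q_q(x)$ under $Q_q$ have total probability at least $T^6/P_y$. For fixed $q$ these sets of words are disjoint. So each speaker has $O(\sqrt T\,P_y/T^6)$ labels at level $y$.

The encoder also flips $\lceil(y-G_T)_+\sqrt T/\log2\rceil$ fair coins. An *item* is an utterance together with its coin flips. Every item at level $y$ has probability at most $1/P_y$. If $r=0$, then $y\le G_T$ and no coins are flipped.

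**Step 3: packing.** Give level $y$ its own shelf of $M_y=\lfloor P_y/T^3\rfloor$ codewords, shared by all speakers. Let $\Lambda^*$ equal $\Lambda$, except that it takes a special value on exceptional utterances.

Fix $u$ and $y$, and write $p=\Pr[\Lambda^*=y\mid U=u]$. Give each codeword on the shelf the capacity $(p+1/T)/M_y$. Process the labels one at a time. Start a new codeword for each label, and whenever the next item would exceed the capacity.

Apart from the last codeword of each label, every used codeword holds mass at least $(p+1/(2T))/M_y$. For large $T$, the number of used codewords is therefore at most
$$\frac{pM_y}{p+1/(2T)}+O\Big(\frac{\sqrt T\,P_y}{T^6}\Big)\le M_y\Big(1-\frac1{3T}\Big)+\frac{M_y}{3T}=M_y .$$
So the shelf suffices. From $(C,U)$, the decoder recovers the label and outputs $Q_q(x)$.

**Step 4: accounting.** The loss is at most $\mathbb E[\Delta_Uq]+o(1)$. The randomness is at most $\log 2$ times the expected number of coins. By (4), the corresponding coefficients are at most $\ell+O(\delta)$ and $r$. Summing the shelf sizes gives $\log M\le Th+\min(b,K+\log T)\sqrt T$.

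For any law $\pi$ on codewords, $I(C;U)\le\mathbb E\log(p(C\mid U)/\pi(C))$. Let $\pi$ choose a shelf according to $\Lambda^*$ and then a uniform codeword on it. The capacities give
$$I(C;U)\le\mathbb E\log\frac{p(\Lambda^*\mid U)+1/T}{p(\Lambda^*)}\le I(\Lambda^*;U)+O\Big(\frac{\log T}T\Big)\le\varepsilon+\delta+o(1).$$
The last step uses that the indicator of being exceptional has entropy $o(1)$. For a finite population, the capacities likewise give
$$\operatorname{Acc}(C)\le\operatorname{Acc}(\Lambda^*)+o(1)\le\operatorname{Acc}(Y)+\delta+o(1).$$
Letting $\delta\to0$ slowly with $T$ completes the proof. ∎

## Appendix C: Proving Theorem 2

### C.1 The lower bound

Take autoencoders of latency $w$ with $I(C;U)\to0$, and let $L_u$ be the loss for speaker $u$. We let $T\to\infty$ first, and drop terms that are $o(T)$ for fixed $w$. Otherwise $O$ and $o$ refer to $w\to\infty$.

We claim that for any two speakers, named 1 and 2, and any $\gamma>1$,
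$$\frac{L_1}{\Delta_1}+\frac{L_2}{\Delta_2}\ge\frac{(\sigma_1-\sigma_2)^2-o(1)}{4\gamma h\,w\log w}\,T.\tag{5}$$
In proving this we may assume $L_1,L_2=O(T/(w\log w))$.

Use blocks of length $n=\lceil w^{7/4}\rceil$, and put $k=\lfloor(T-w)/n\rfloor$. Note that $k\sqrt w=o(T/w)$. For $0\le j\le k$, write $X^j=X(1{:}jn)$ and $C^j=C(1{:}jn+w)$. For a sequence $f$, let $\|f\|=\sum_{j=1}^k|f_j-f_{j-1}|$.

**Step 1: the surprisal of the code.** Fix a speaker $u$, and let $p_u$ also denote the joint law of that speaker's speech and code. Define
$$\xi_j=-\log p_u(X^j\mid X^{j-1})-nh,\qquad E_j=-\log p_u(C^j\mid X^j),\qquad F_j=-\log p_u(X^j\mid C^j).$$
Bayes' rule gives
$$-\log p_u(C^j)-jnh=\sum_{i\le j}\xi_i+E_j-F_j.\tag{6}$$
The encoder is causal and deterministic, so $E_j$ lies between $0$ and the conditional surprisal of the next $w$ frames. By (M2), $\mathbb E(E_j-hw)_+=O(\sqrt w)$. Also,
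$$F_j-F_{j-1}=-\log p_u(X^j\mid X^{j-1},C^j)+\log\frac{p_u(X^{j-1}\mid C^{j-1})}{p_u(X^{j-1}\mid C^j)}.$$
The first term is nonnegative, and its mean is at most the entropy of block $j$ given $C^j$. The ratio in the second term has mean at most 1, so the positive part of its logarithm does too.

Since $F_k\ge0=F_0$, the variation $\|F\|$ is at most twice the sum of the positive increments. The reconstruction of block $j$ is a function of $C^j$. Lemma 1 with $z=w$ therefore gives
$$\mathbb E\|F\|\le2\gamma\log w\cdot L_u/\Delta_u+o(T/w).$$

**Step 2: a martingale visible in the code.** Let $\bar\xi_j$ be $\xi_j$ clipped to $[-w^{15/16},w^{15/16}]$. By (M2), the $L^2$ norm of $\xi_j-\bar\xi_j$ is smaller than every power of $1/w$. Set
$$m^u_j=\mathbb E_u[\bar\xi_j\mid C^j]-\mathbb E_u[\bar\xi_j\mid C^{j-1}],$$
and set $m_j^u=0$ where $p_u(C^j)=0$.

We show that $m^u_j$ is close to $\xi_j$. Round the reconstruction of block $j$ to the nearest letters. Estimate $\xi_j$ from the transitions inside the rounded block, counting forbidden transitions as having surprisal zero. Each wrongly rounded frame costs at least $\Delta_0/4$ in loss and changes the estimate by $O(1)$. The block boundary adds another $O(1)$.

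The conditional mean has at most twice the $L^1$ error of any estimate based on $C^j$. Hence $\sum_j\mathbb E|\bar\xi_j-\mathbb E[\bar\xi_j\mid C^j]|=O(L_u+k)$. Moreover, $C^{j-1}$ depends on no frame beyond the first $w$ of block $j$, so (M2) gives $\mathbb E\big|\mathbb E[\bar\xi_j\mid C^{j-1}]\big|=O(\sqrt w)$. Together,
$$\sum_j\mathbb E|\bar\xi_j-m_j^u|=O(L_u+k\sqrt w)=o(T/w).$$
Since $|\bar\xi_j-m_j^u|\le3w^{15/16}$, the corresponding sum of squares has mean $o(T)$. By (M2),
$$\mathbb E_u\sum_j(m_j^u)^2=(\sigma_u^2+o(1))T.\tag{7}$$

Put $e^u_j=\min(E_j,hw)$, and collect the remaining terms of (6) in $f^u_j$. Then
$$-\log p_u(C^j)-jnh=\sum_{i\le j}m_i^u+e_j^u+f_j^u,\tag{8}$$
$$0\le e^u_j\le hw,\qquad\mathbb E_u\|f^u\|\le2\gamma\log w\cdot L_u/\Delta_u+o(T/w).$$
Replace $e^u$ and $f^u$ by their conditional expectations given $C$. This preserves (8) and both bounds, and makes every term a function of the code.

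**Step 3: comparing two speakers.** By Pinsker's inequality, the total variation distance between the two laws of $C$ tends to zero. Call a code *good* if it has positive probability under both, and $|\log p_1(C^j)-\log p_2(C^j)|\le1$ for all $j$.

Good codes have probability tending to one. Indeed, by stopping at the first such $j$, the event that the likelihood ratio ever exceeds $e$ is at least $e$ times as likely under one law as under the other. Its probability is therefore at most a constant times the total variation distance.

Let $\zeta_j=m_j^1-m_j^2$ and $W=hw+1$. For a good code, subtracting the two versions of (8) gives
$$\sum_{i\le j}\zeta_i=e_j+f_j,\qquad|e_j|\le W,\qquad f=f^2-f^1 .$$
For every code, set $d_0=0$ and let $d_j$ be $d_{j-1}+\zeta_j$ clipped to $[-W,W]$. Let $\rho_j\in[0,|\zeta_j|]$ be the amount clipped off. For a good code, clipping moves the point toward $e_j$, so
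$$|d_j-e_j|\le|d_{j-1}-e_{j-1}|+|f_j-f_{j-1}|-\rho_j .$$
Thus $\sum\rho_j\le W+\|f^1\|+\|f^2\|$ for good codes, while $\sum\rho_j=O(T)$ always. Integrate over good codes against $\min(p_1,p_2)$, which gives them mass tending to one. This yields
$$\mathbb E_1\sum_j\rho_j\le2\gamma\log w\Big(\frac{L_1}{\Delta_1}+\frac{L_2}{\Delta_2}\Big)+o(T/w).\tag{9}$$

On the other hand, $(d_{j-1}+\zeta_j)^2=d_j^2+(2W+\rho_j)\rho_j$. Summing over $j$,
$$\sum_j\zeta_j^2+2\sum_jd_{j-1}\zeta_j\le W^2+(2W+4w^{15/16})\sum_j\rho_j.\tag{10}$$
For fixed $w$, a function of $C$ bounded by a multiple of $T$ has the same mean under both speakers, up to $o(T)$. The sum $\sum d_{j-1}m_j^u$ has mean zero under speaker $u$, so the second sum in (10) can be dropped in expectation. By (7) and Minkowski's inequality, the first sum has mean at least $((\sigma_1-\sigma_2)^2-o(1))T$. Combining (9) and (10) proves (5).

**Step 4: summing over pairs.** Let $\nu(u,v)$ be a measure on pairs of speakers with both marginals equal to $p_U(u)\Delta_u$. Then
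$$L=\tfrac12\sum_{u,v}\nu(u,v)\big(L_u/\Delta_u+L_v/\Delta_v\big).$$
The independent coupling has $\sum\nu(u,v)(\sigma_u-\sigma_v)^2=2\mathcal V$. For a symmetric population, the coupling that reflects $\sigma_u$ about the weighted mean gives $4\mathcal V$. With (5), these yield the constants $\mathcal V/(4h)$ and $\mathcal V/(2h)$. ∎

### C.2 The construction

Let $\bar\sigma$ attain $\mathcal V$. Fix a small $\delta>0$, then a large integer $K$, and let $w\to\infty$. A quantity is *negligible* if it is smaller than every power of $1/w$. Put
$$n=\lfloor w/\log^2w\rfloor,\qquad k=w^2,\qquad n_0=w+kn,\qquad B=(h/2-3\delta)w .$$
A *segment* consists of $w$ idle frames followed by $k$ blocks of length $n$. Steps 1–3 build a randomized encoder for one segment, and Step 4 removes the randomness. In Steps 1 and 2, assume that the state $W_0$ after the idle frames is stationary.

**Step 1: controlling the buffer.** The encoder keeps a buffer level $D_i$, with $D_0=0$. It turns block $i$ into a symbol $W_i$ in one of three modes.

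- If $|D_{i-1}|\le B$, then $W_i$ is the block itself.
- If $D_{i-1}>B$, then $W_i$ is the block quantized by Lemma 2, with $q=1$ and $N$ of order $n$.
- If $D_{i-1}<-B$, then $W_i$ is the block together with a fair coin.

In every mode, $W_i$ determines the state $s_i$ after the block. Let $\iota_i$ be the surprisal of $W_i$ given $s_{i-1}$ and the mode.

List the possible values of $W_i$ by increasing surprisal, and give them consecutive subintervals of $(0,1)$ with lengths equal to their conditional probabilities. Draw $V_i$ uniformly from the interval of the actual value, and put $J_i=\lceil KV_i\rceil$. Then $J_i$ is uniform on $\{1,\dots,K\}$ and independent of all earlier $W$'s and $J$'s. With $z(j)=\mathbb E[G\mid\lceil K\Phi(G)\rceil=j]$, set
$$D_i=D_{i-1}+\iota_i-nh+g(s_i)-g(s_{i-1})-\bar\sigma\sqrt n\,z(J_i).$$

Condition on the earlier $W$'s and $J$'s. By (M2) and Lemma 2, the increment has mean $0$, $-(1+o(1))\log w$ and $\log2$ in the three modes. After centering, it is sub-Gaussian with variance proxy $O(n)$.

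By convergence of quantiles and uniform integrability, $(\iota_i-nh)/\sqrt n-\sigma_u\Phi^{-1}(V_i)\to0$ in $L^2$. For large $K$, the variable $z(J_i)$ is close to $\Phi^{-1}(V_i)$ in $L^2$. So the increment has second moment at most $nv_u$, where $v_u=(\sigma_u-\bar\sigma)^2+\delta$.

It follows that $(D_i+B)^2$ has conditional drift at most $nv_u$ in every mode. In the quantizing mode, its drift is at most $nv_u-4B(1-o(1))\log w$. Summing, and using $B^2=o(n_0)$,
$$\mathbb E[\text{number of quantized blocks}]\le(1+o(1))\frac{n_0v_u}{4B\log w}.\tag{11}$$

Suppose that $D_i>B+\delta w$, and that the level was last at most $B$ exactly $t$ steps earlier. The centered increments of these $t$ steps must then sum to at least $(\delta w+t)/2$. For given $i$ and $t$, this has probability at most $\exp(-c(\delta w+t)^2/(tn))\le\exp(-4c\delta w/n)$. The same argument applies below $-B$. By a union bound, except with negligible probability,
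$$|D_i|\le(h/2-2\delta)w\quad\text{for all }i.\tag{12}$$

**Step 2: releasing digits.** Apply arithmetic coding to $W_0,W_1,\dots,W_k$. Use the stationary law for $W_0$. For $W_i$, use its conditional law given $s_{i-1}$, the mode and $J_i$. This produces nested intervals $I_0\supset\dots\supset I_k$ in $[0,1)$.

Let $\Theta$ be uniform in $I_k$. Each $J_i$ is independent of the past, so the product of the laws just used is the conditional law of the $W$'s given all the $J$'s. Hence $\Theta$ is uniform on $[0,1)$ and independent of the $J$'s.

Define the schedule
$$S_i=i(nh-\log K)+\bar\sigma\sqrt n\sum_{j\le i}z(J_j),\qquad N_i=\Big\lfloor\frac{(S_i-hw/2)_+}{\log2}\Big\rfloor .$$
Every increment of $S_i$ is $(1+o(1))nh$. The $i$-th *ideal message* consists of $J_i$ and the binary digits of $\Theta$ in positions $N_{i-1}+1,\dots,N_i$. The law $\Pi$ of the sequence of ideal messages does not depend on the speaker. Since $\mathbb Ez(J_i)=0$,
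$$H(\Pi)=k\log K+\mathbb E[N_k]\log2\le knh<n_0h.\tag{13}$$
At the end of block $i$, the actual encoder sends $J_i$ and the corresponding digits of the midpoint of $I_i$.

Conditioning on $J_i$ multiplies the probability of $W_i$ by exactly $K$, unless its interval in Step 1 straddles a multiple of $1/K$. By (M1) and Lemma 2, that event has negligible probability. Outside it, $-\log|I_i|=S_i+D_i+O(1)$. Put $i'=i+\lfloor w/n\rfloor-1$. Then (12) gives
$$|I_i|\le e^{-\delta w}2^{-N_i}\ \text{ if }N_i>0,\qquad 2^{-N_{i'}}\le e^{-\delta w}|I_i|\ \text{ if }i'\le k.\tag{14}$$

By the first inequality, an actual message differs from the ideal one only if $\Theta$ is within $e^{-\delta w}2^{-N_i}$ of a multiple of $2^{-N_i}$. This has negligible probability.

By the second inequality, the first $i'$ ideal messages and $u$ determine $W_0,\dots,W_i$, unless $\Theta$ is within $e^{-\delta w}|I_i|$ of an endpoint of $I_i$. This is also negligible, since $\Theta$ is uniform on $I_i$ given all the $J$'s and $W_0,\dots,W_i$.

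Message $i'$ arrives within $w$ frames of every frame of block $i$. The decoder outputs the word contained in $W_i$. On the idle frames, and on blocks with $i'>k$, it outputs a fixed letter at a total cost of $O(w)$. By (11), the loss per frame for speaker $u$ is at most
$$(1+o(1))\frac{\Delta_uv_u}{(2h-12\delta)\,w\log w}.\tag{15}$$

**Step 3: making the law exact.** Now condition on any state before the segment. By (M1), the law of $W_0$ is negligibly far from stationary. So the law $P$ of the actual messages is at a negligible total variation distance $\eta$ from $\Pi$.

Correct the messages one at a time. While no message has been changed, use a maximal coupling of the next-message laws under $P$ and $\Pi$. After a change, sample the remaining messages from the conditional laws of $\Pi$. This procedure is causal, and its output has law exactly $\Pi$.

The $P$-average distance between the two next-message laws is at most $2\eta$. So a change occurs with probability at most $2k\eta$. We now have a randomized encoder that satisfies (15) and whose code has law $\Pi$, for every speaker and every preceding state.

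**Step 4: recycling randomness.** Fix $w$ and $u$, and let $T\to\infty$. The segment encoder has finitely many inputs and outputs, so it is a mixture of finitely many deterministic causal encoders. Call the choice among them a *seed*, and let $\mu$ be its law. The decoder does not use the seed. By (13), $\alpha=n_0h-H(\Pi)$ is positive.

An *epoch* consists of $t=\lfloor\sqrt T\rfloor$ segments. Suppose that an epoch starts in state $s$, with seeds $\omega\sim\mu^{\otimes t}$ independent of its speech $x$. Its code $C$ then has law $\Pi^{\otimes t}$ for every $s$. Let $s'$ be the final state. The conditional probability of the realized pair $(x,\omega)$ given $(s,C,s')$ is
$$\frac{p_u(x\mid s)\,\mu^{\otimes t}(\omega)}{\Pi^{\otimes t}(C)\,\Pr[s'\mid s,C]}.$$
By (M2), Hoeffding's inequality and the finiteness of the state space, this is at most $e^{-t(H(\mu)+\alpha/2)}$ except with probability $e^{-\Omega(t)}$. Also, all but $e^{-\Omega(t)}$ of the mass of $\mu^{\otimes t}$ lies on at most $e^{t(H(\mu)+\alpha/4)}$ points.

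For each value of $(s,C,s')$, assign the pairs $(x,\omega)$ that obey this bound to those points greedily. Fill each point up to its $\mu^{\otimes t}$-mass, and assign leftover pairs arbitrarily. The total rounding error is at most $e^{-t\alpha/4}$. This defines new seeds $\omega'$ as a function of $(s,x,\omega)$. Up to total variation $e^{-\Omega(t)}$, they have law $\mu^{\otimes t}$ and are independent of $(s,C,s')$. Use them in the next epoch.

Extract the first seeds in the same way from an initial uncoded stretch of $O(\sqrt T)$ frames. This is possible by (M1), even conditionally on the state at the end of the stretch. Leave the last incomplete epoch uncoded too. The encoder is now deterministic.

Given the current state, future speech is independent of all earlier seeds and codes. The total variation errors therefore add over the $O(\sqrt T)$ epochs, and their sum is $e^{-\Omega(\sqrt T)}$. So the law of the whole code is within $o(1)$ of a law that does not depend on the speaker. Since the population is finite, $I(C;U)\to0$.

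The uncoded frames add $O(\sqrt T)$ to the loss, so (15) still bounds the limiting loss per frame. Averaging over $u$ and letting $\delta\to0$ gives
$$\limsup_{w\to\infty}\,w\log w\cdot\mathcal L(w)\le\frac{\mathcal V}{2h}.\qquad∎$$
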